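\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Tight Limits on Work Completion in Two-Stage Crowdsourcing Auctions with Uncertain Capacities, Capped Pay and No Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-stage crowdsourcing auction of Mak and Lam, a worker declares his unit cost and his capacity, receives a quota, and is paid pro rata for what he delivers. Shortfalls carry no penalty, yet all assigned work is completed, provided that workers know their capacities when they bid. We determine how much of this guarantee survives when a risk-neutral worker knows only the distribution of his capacity, whose extreme values differ by a factor of at most $D$. Each unit of work is assigned at most once, and the smallest capacities together suffice for the job. First, under pro-rata pay at bounded rates, the largest expected fraction of the job that strategyproof mechanisms can guarantee for every number of workers is exactly $1/D$. Secondly, we allow nonlinear pay that is non-negative and at most the maximum bid per delivered unit. The exact answer is then the root of $\lambda(1-\lambda)^{1/\lambda-1}=1/D$, and it is attained by a lottery over milestone contracts that is truthful in expectation. For $D=2$ the two limits are 50\% and 77\%, and their ratio tends to $e$ as $D$ grows. Finally, for capacities in $[1,D^L]$ with $L$ an integer, and pro-rata rates up to the maximum bid, we find exactly how much rationing is needed to hold every worker to a completion rate above $1/D$.
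\end{abstract}

\begin{IEEEkeywords}
crowdsourcing, mechanism design, uncertain capacity, limited liability, lower bounds
\end{IEEEkeywords}

\section{Introduction}
A requester who crowdsources a batch of labels or recordings has to divide the batch before she knows how much time her workers will have. Work that is reserved for one worker and left undone could have gone to another. She can seldom recover this loss, since a platform can withhold pay from a casual worker but can hardly collect a fine from him. It therefore matters how much of a job can be secured without penalties.

Mak and Lam \cite{MakLam} gave an encouraging answer. In their auction, a worker bids a unit cost and a maximum workload, and is later paid in proportion to the part of his quota that he delivers. He gains nothing by overstating his capacity, and it is in his interest to finish his quota. Their analysis assumes that he knows his capacity when he bids. In their conclusion, they point out that a real worker may misjudge it, and they propose the study of additional rewards or penalties as safeguards.

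Other work on private capacities also assumes that they are known to their owners. Iyengar and Kumar \cite{IK} and Bhat et al.\ \cite{Bhat} extend the optimal auction of Myerson \cite{Myerson} to suppliers who cannot overstate capacity, and Devanur et al.\ \cite{DHP} allow misreports in both directions in the corresponding selling problem. Where performance is uncertain, the usual remedy is a charge that depends on the outcome, as in fault-tolerant mechanism design \cite{Porter} and truth-telling reservations \cite{Wu}. The study closest to ours in its objective is that of Ma et al.\ \cite{Ma}, who maximize the utilization of an indivisible resource by letting agents bid on a no-show penalty. Donahue and Kleinberg \cite{DK} study the utilization of a divisible resource when the demand distributions are public. It is also well known that agents inflate their orders when a good is rationed \cite{CL}, and that limited liability hampers the selection of a reliable contractor \cite{BGH,CM}. To our knowledge, none of these studies determines the fraction of a divisible job that can be secured when capacity distributions are private and fines are unavailable.

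In this work, we determine that fraction when each worker's capacity is uncertain within a factor $D$. We consider jobs that could be completed with certainty if the distributions were public, so that any loss is due to incentives. Under pro-rata pay with any fixed ceiling on the rate, the best guarantee that holds for all numbers of workers is $1/D$. An extension of the Mak--Lam auction attains it. Randomization does not improve it, and neither does a constant-factor surplus of labour. Nonlinear pay does help. If pay may lie anywhere between zero and the maximum bid per delivered unit, the best guarantee is an explicit constant between $1/D$ and $e/D$. Both impossibility results use many workers, with capacities spread over many scales. We therefore also treat a bounded range of capacities, for any number of workers. For pro-rata rates up to the maximum bid, we obtain the exact tradeoff between the completion rate of each worker and the share of his capacity that is used.

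We borrow three ideas: the envelope argument of \cite{Myerson}, the convexity of the payoff from a truthfully reported probability \cite{Savage}, and the withholding of a resource as a substitute for payments \cite{CGG}.

Section \ref{sec:background} recalls the Mak--Lam auction. Section \ref{sec:model} introduces uncertain capacities and treats pro-rata pay. Section \ref{sec:milestone} treats nonlinear pay, and Section \ref{sec:range} bounded ranges. Section \ref{sec:numbers} gives numerical values and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:background}
A requester has $c$ units of divisible work and $n$ workers. In \cite{MakLam}, Worker $i$ bids a unit cost $b_i$, at most the maximum bid $\bar b$, and a capacity $h_i$. His quota is
\begin{equation}
x_i=\min\bigl(h_i,\ \mu\,\delta(b_i)^{-k}\bigr), \label{eq:MLx}
\end{equation}
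where $\mu$ makes the quotas sum to $c$. The virtual cost $\delta$ is a positive increasing function, and $k\ge0$ trades equality for cost efficiency. Writing $x_i(s)$ for the quota that a cost bid $s$ would obtain, the pay for the whole quota is
\begin{equation}
p_i=b_ix_i+\int_{b_i}^{\bar b}x_i(s)\,ds. \label{eq:MLp}
\end{equation}
A worker who delivers $y\le x_i$ acceptable units receives $p_iy/x_i$. Thus he is paid a piece rate $p_i/x_i\le\bar b$ and is never fined. To isolate the effect of capacity, we take all delivered work to be acceptable.

\section{A two-stage auction with uncertain capacities}\label{sec:model}
\subsection{Model}
Fix $D>1$. A worker's private \emph{type} is a pair $(v,F)$, where $v\in(0,\bar b)$ is his unit cost and $F$ is the law of his capacity $Q$. The least and greatest points of the support of $F$ are denoted $\ell$ and $h$, and they satisfy
\[
0<\ell\le h\le D\ell .
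\]

In the first stage, workers report their types. The mechanism, which may be randomized, gives each worker a \emph{contract}, consisting of a quota $x_i\ge0$ and a pay schedule $w_i$. The quotas satisfy $\sum_ix_i\le c$. In the second stage, each worker learns his capacity, which is drawn from his law independently of the contracts. He delivers the largest $y\in[0,\min(x_i,Q_i)]$ that maximizes his utility $w_i(y)-v_iy$. We study two classes of contracts.

\begin{definition}
Fix a ceiling $R\in[\bar b,\infty)$. A contract is \emph{pro rata} if $w(y)=ry$ for a rate $r\in[0,R]$. A contract is \emph{admissible} if $w$ is upper semicontinuous and $0\le w(y)\le\bar by$ for all $y$.
\end{definition}

The contracts of \cite{MakLam} belong to both classes. Admissible contracts also include all-or-nothing pay, and completion bonuses that keep the average rate within $\bar b$.

A mechanism is \emph{strategyproof} if, whatever the others report, a true report maximizes each worker's expected utility. The expectation is over his capacity and the randomness of the mechanism. Given a prior on types, a mechanism is \emph{Bayesian incentive compatible} (BIC) if a true report is optimal for every type when the other types are drawn independently from the prior and reported truthfully. A strategyproof mechanism is BIC for every prior. By the revelation principle, our impossibility results also apply to equilibria under other bid formats. All mechanisms are assumed measurable.

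For a given truthful worker, we write $U(v,F)$, $Y(v,F)$ and $Z(v,F)$ for his expected utility, delivery and quota. The other reports are either fixed or averaged over the prior, according to context. Table \ref{tab:symbols} lists the main symbols.

\begin{definition}
A profile of types is \emph{covered} if $\sum_i\ell_i\ge c$. A mechanism has \emph{completion guarantee} $\lambda$ if its expected total delivery is at least $\lambda c$ on every covered profile.
\end{definition}

If the laws were public, quotas $x_i\le\ell_i$ at rate $\bar b$ would have completion guarantee 1.

\begin{table}[!t]
\caption{Main symbols}\label{tab:symbols}
\centering
\begin{tabular}{lp{5.8cm}}
\hline
Symbol & Meaning\\
\hline
$n$, $c$ & Number of workers and size of the job\\
$v$, $\bar b$ & Unit cost and maximum bid\\
$Q$, $F$ & Capacity and its law\\
$\ell$, $h$ & Least and greatest possible capacity\\
$D$ & Upper bound on $h/\ell$\\
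$R$ & Ceiling on pro-rata rates\\
$U$, $Y$, $Z$ & Expected utility, delivery and quota\\
$\lambda$, $\gamma$ & A completion rate, and $1/\lambda-1$\\
\hline
\end{tabular}
\end{table}

\subsection{The limit of pro-rata pay}
We start with the standard envelope property.

\begin{lemma}\label{lem:envelope}
In a strategyproof or BIC mechanism,
\[
U(v',F)\ge U(v,F)-(v'-v)Y(v,F).
\]
Hence $U(\cdot,F)$ is convex, $Y(\cdot,F)$ is non-increasing, and $\partial U/\partial v=-Y$ almost everywhere.
\end{lemma}
\begin{proof}
Type $(v',F)$ can copy both the report and the deliveries of type $(v,F)$. The resulting inequality says that $-Y(v,F)$ is a subgradient of $U(\cdot,F)$ at every $v$.
\end{proof}

Our lower bounds use a ladder of capacity laws. Let $F_{j,\epsilon}$ give capacity $D^j$ with probability $1-\epsilon$ and $D^{j+1}$ with probability $\epsilon$, so that $F_{j,1}=F_{j+1,0}$. When $\epsilon$ is small, a quota of $D^{j+1}$ is mostly wasted on such a worker, but he still wants it. To deter him, the mechanism must offer worse terms on the next rung, and the terms cannot worsen appreciably on every rung of a long ladder.

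In our priors, $\epsilon<1$ and the rung $j\in\{0,\dots,L-1\}$ has probability proportional to $D^{-j}$. Any bounded function $\phi$ of the type then satisfies
\begin{equation}
\frac{\E\phi}{\E\ell}=\frac1L\sum_{j=0}^{L-1}D^{-j}\E[\phi\mid j]. \label{eq:ladder}
\end{equation}

\begin{lemma}\label{lem:prorata}
Fix $R$, a number $\eta>0$, and any cost distribution on $(0,\bar b)$ with bounded density. There is a prior with this cost distribution, with bounded capacities, and with $v$ independent of $F$, such that for all $n$ and $c$, every worker in every BIC pro-rata mechanism has
\[
\E Y\le\frac1D\E Z+\eta\E\ell .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:prorata}.
\end{proof}

The lemma applies, for example, to the truncated log-normal distribution simulated in \cite{MakLam}, even when the requester knows the prior. In the other direction, the Mak--Lam auction can be extended to uncertain capacities.

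\begin{lemma}\label{lem:extension}
For every $k\in[0,\infty)$ there is a deterministic strategyproof pro-rata mechanism, with rates at most $\bar b$, whose total delivery is always at least $\min(c,\sum_ih_i)/D$. On covered profiles with $\ell_i=h_i$ for all $i$, it coincides with \eqref{eq:MLx}--\eqref{eq:MLp}.
\end{lemma}
\begin{proof}
See Appendix \ref{app:extension}.
\end{proof}

These two lemmas give our first result.

\begin{theorem}\label{thm:prorata}
Fix $D>1$ and $R\in[\bar b,\infty)$. The best completion guarantee of a strategyproof pro-rata mechanism for $n$ workers is at least $1/D$, and it tends to $1/D$ as $n\to\infty$. The limit is the same if the guarantee is required only when $\sum_i\ell_i\ge Kc$, for any fixed $K\ge1$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:extension} gives the guarantee $1/D$. For the converse, take the prior of Lemma \ref{lem:prorata}. Multiplying all capacities, quotas and payments by one constant changes neither rates nor incentives. We may therefore rescale the prior so that $n\E\ell=2Kc$. Summing over workers, the expected total delivery is at most $(1/D+2K\eta)c$.

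The event $\sum_i\ell_i\ge Kc=n\E\ell/2$ has a probability $P_n$ that does not depend on the scale, and $P_n\to1$ by the law of large numbers. Some profile in this event has expected delivery at most $(1/D+2K\eta)c/P_n$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{A payment mechanism to increase completion}\label{sec:milestone}
Theorem \ref{thm:prorata} shows that a better guarantee requires a different form of pay. Define $\lambda_D\in(0,1)$ by
\begin{equation}
\lambda_D(1-\lambda_D)^{1/\lambda_D-1}=\frac1D. \label{eq:lambda}
\end{equation}
The function $\lambda(1-\lambda)^{1/\lambda-1}$ increases from 0 to 1, since its logarithm has derivative $-\lambda^{-2}\ln(1-\lambda)>0$. The root is therefore unique. The factor $(1-\lambda)^{1/\lambda-1}$ lies in $(1/e,1)$ and tends to $1/e$ as $\lambda\to0$. Hence $1/D<\lambda_D<e/D$, and $D\lambda_D\to e$ as $D\to\infty$.

\subsection{Milestone lotteries}
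A \emph{milestone contract} is given by a finite set of positive quantities. Its quota is the largest of them. It pays $\bar b$ times the largest milestone reached, and nothing if none is reached. Such a contract is admissible. The worker stops at the largest milestone within his capacity, and his utility is $\bar b-v$ times his delivery.

Let $\gamma=1/\lambda_D-1$. For a survival function $G$, a quantity $x>0$ and $t\in[0,1]$, define
\begin{equation}
S_G(x,t)=x(1-t)^\gamma\bigl[t\,G(x/D)+(1-t)\,G(x)\bigr]. \label{eq:S}
\end{equation}
This is the worker's expected delivery from an option in which a share $t$ of the work is credited once his capacity reaches $x/D$, and the rest once it reaches $x$. He pays for this insurance by having the work scaled down by $(1-t)^\gamma$. Algorithm \ref{alg} finds his best option and implements it with at most two milestones.

\begin{algorithm}[!t]
\DontPrintSemicolon
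\caption{Milestone lotteries}\label{alg}
$c_1:=c$\;
\For{$i=1,\dots,n$, \textnormal{while} $c_i>0$}{
Using the law reported by Worker $i$, set $G(x):=\Pr[\min(Q_i,c_i)\ge x]$, $\ell:=\min(\ell_i,c_i)$ and $h:=\min(h_i,c_i)$\;
Choose $(x,t)$ maximizing $S_G$ on $[\ell,h]\times[0,1]$\;
$z:=x(1-t)^\gamma$\;
\eIf{$t=0$}{Give the milestone set $\{x\}$\;}
{$\pi:=(x-z)/(x-\ell)$\;
Give $\{\ell\}$, $\{\ell,x\}$ or $\{x\}$ with probabilities $\pi$, $\ tz/\ell-\pi$ and $1-tz/\ell$\;}
$c_{i+1}:=c_i-(\text{the quota given})$\;
}
\end{algorithm}

\begin{lemma}\label{lem:algorithm}
Algorithm \ref{alg} is well defined and strategyproof. It always assigns between $\min(c,\sum_i\ell_i)$ and $c$ units in total, and every worker has $Y\ge\lambda_DZ$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:algorithm}.
\end{proof}

The algorithm uses a posted rate and does not aim at cost efficiency. It works equally with a lower posted rate, if the workers whose reported costs are not below that rate are skipped and omitted from $\sum_i\ell_i$.

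\subsection{Optimality}
Define the normalized utility $u(v,F)=U(v,F)/(\bar b-v)$. Under admissible contracts, $0\le u\le Y\le h$. The next lemma limits the growth of $u$ from one rung of the ladder to the next.

\begin{lemma}\label{lem:step}
Consider a strategyproof or BIC mechanism with admissible contracts. Let $\sigma=0$; if all contracts are also pro rata, $\sigma=1/D$ may be used instead. For $\lambda\in(\sigma,1)$, put
\begin{equation}
\gamma=\frac1\lambda-1,\quad \epsilon_0=\frac{\lambda-\sigma}{1-\sigma},\quad
\Gamma=\frac1\lambda\Bigl(\frac{1-\sigma}{1-\lambda}\Bigr)^{\gamma}. \label{eq:Gamma}
\end{equation}
Then, for all $v$ and $j$,
\begin{multline}
\int_0^{\epsilon_0}(1-\epsilon)^{\gamma-1}\bigl[u(v,F_{j,\epsilon})-\lambda Z(v,F_{j,\epsilon})\bigr]d\epsilon\\
\le\lambda\bigl[u(v,F_{j,0})-u(v,F_{j+1,0})/\Gamma\bigr]. \label{eq:step}
\end{multline}
\end{lemma}
\begin{proof}
See Appendix \ref{app:step}.
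\end{proof}

For $\sigma=0$, equation \eqref{eq:lambda} says precisely that $\Gamma=D$. At this value the inequalities \eqref{eq:step} telescope along the ladder, which leads to the following.

\begin{lemma}\label{lem:admissible}
For every $\eta>0$ there is a prior with bounded capacities such that, for all $n$ and $c$, every worker in every BIC mechanism with admissible contracts has
\[
\E Y\le\lambda_D\E Z+\eta\E\ell .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:admissible}.
\end{proof}

Unlike Lemma \ref{lem:prorata}, this lemma chooses the cost distribution, and places most of its mass near $\bar b$.

\begin{theorem}\label{thm:admissible}
Fix $D>1$. The best completion guarantee of a strategyproof mechanism with admissible contracts for $n$ workers is at least $\lambda_D$, and it tends to $\lambda_D$ as $n\to\infty$. The limit is the same if the guarantee is required only when $\sum_i\ell_i\ge Kc$, for any fixed $K\ge1$.
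\end{theorem}
\begin{proof}
By Lemma \ref{lem:algorithm}, on a covered profile Algorithm \ref{alg} assigns exactly $c$ units and obtains at least $\lambda_Dc$ in expectation. The converse is the proof of Theorem \ref{thm:prorata}, with Lemma \ref{lem:admissible} in place of Lemma \ref{lem:prorata}.
\end{proof}

\section{Rationing on a bounded range of capacities}\label{sec:range}
A requester may prefer to keep pro-rata pay, and she may know that capacities lie in a narrow range. She can then obtain completion rates above $1/D$ by granting large quotas only with reduced probability. This leaves some dependable workers idle, even when there is enough work for everyone. The following theorem gives the exact loss. We write
\[
\KL(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.
\]

\begin{theorem}\label{thm:range}
Let $n,L\ge1$ be integers, restrict capacity laws to those supported in $[1,D^L]$, and let $c\ge nD^L$ and $1/D<\lambda<1$. Consider strategyproof pro-rata mechanisms with $R=\bar b$. There is such a mechanism satisfying
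\[
Y\ge\lambda Z\quad\text{and}\quad Y\ge\alpha\ell
\]
for every worker at every profile if and only if
\begin{equation}
\alpha\le\alpha^*:=\exp\Bigl(-\frac L\lambda\KL(\lambda\,\|\,1/D)\Bigr). \label{eq:alpha}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:range}.
\end{proof}

Thus any completion rate above $1/D$ forces the guaranteed share of capacity to fall as a power of the range $D^L$. The impossibility uses only laws with at most two values. The matching mechanism handles every law allowed in the theorem, and in fact gives $Y\ge\alpha^*\E Q$.

\section{Numerical illustration}\label{sec:numbers}
Table \ref{tab:values} evaluates the formulas above. Its middle columns give the largest uncertainty $D$ under which a target can be guaranteed for all $n$. A target of 90\% tolerates an 11\% gap between a worker's least and greatest capacity under pro-rata pay, and a 44\% gap under milestone lotteries. The last column evaluates \eqref{eq:alpha}. It shows that rationing is already severe when capacities span only a fourfold range.

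\begin{table}[!t]
\caption{Values of the three limits}\label{tab:values}
\centering
\begin{tabular}{cccc}
\hline
Target & Largest $D$, & Largest $D$, & $\alpha^*$ for\\
$\lambda$ & pro rata & admissible & $D=L=2$\\
\hline
0.75 & 1.33 & 2.12 & 0.71\\
0.90 & 1.11 & 1.44 & 0.44\\
0.95 & 1.05 & 1.23 & 0.35\\
\hline
\end{tabular}
\end{table}

For an example of Algorithm \ref{alg}, let $D=4$, so that $\lambda_D=1/2$ and $\gamma=1$. Suppose that at least 4 units remain, and that a worker has capacity 1 with probability $3/4$ and capacity 4 otherwise. His best option is $(x,t)=(4,1/3)$. He receives $\{1\}$, $\{1,4\}$ or $\{4\}$ with probabilities $4/9$, $4/9$ and $1/9$. His expected quota is $8/3$ and his expected delivery is $4/3$. Had he claimed a certain capacity of either 1 or 4, he would have been paid for only one unit in expectation.

\section{Conclusion}\label{sec:conclusion}
We have determined how far the completion property of the two-stage auction extends to workers who are unsure of their capacities. In the worst case over markets, pro-rata pay at bounded rates secures a fraction $1/D$ of the job, and admissible pay secures $\lambda_D$.

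The absence of fines is essential to both limits. Suppose that workers choose quotas in turn at rate $\bar b$ and pay a fine $\varphi$ per missing unit. Each takes at least his least capacity or all the remaining work. His utility $(\bar b-v)Y-\varphi(Z-Y)$ is non-negative, so $Y\ge\varphi Z/(\varphi+\bar b)$. Large fines therefore restore almost full completion.

Several questions remain open. We do not know the exact guarantee for nonlinear pay that may exceed $\bar b$ per unit, nor for deterministic mechanisms with admissible contracts. It would also be useful to know whether $\lambda_D$ can be combined with the competitive rates of \eqref{eq:MLp}, and how much is gained when undelivered work can be reassigned in later rounds.

\appendices

\section{Proof of Lemma \ref{lem:prorata}}\label{app:prorata}
Let $\bar f$ bound the cost density. Fix $\epsilon\in(0,1)$, $\tau>0$ and $L$. The prior draws the rung $j$ as in \eqref{eq:ladder}, independently of $v$, and uses the law $F_{j,\epsilon}$. Fix a worker and abbreviate $U(v,F_{j,\epsilon})$ to $U_j(v)$, and likewise for $Y$ and $Z$.

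Fix $v$. For $0\le j\le L$, let $\E_j$ denote expectation over the quota $X$ and rate $r$ that follow the report $(v,F_{j,\epsilon})$. Under $\E_j$, put
\begin{gather*}
I=\mathbf 1[r\ge v],\qquad m=(r-v)^+,\\
A=\min(X/D^j,1),\qquad B=\min(X/D^{j+1},1),\\
g=(1-\epsilon)A+\epsilon DB .
\end{gather*}
Then $0\le B\le A\le1$ and $A\le g$. Moreover, $Y_j(v)=D^j\E_j[Ig]$ and $U_j(v)=D^j\E_j[mg]$. With $\kappa=1-\epsilon+\epsilon D\le D$, we have
\begin{equation}
g=\kappa A-\epsilon D(A-B)=\kappa B+(1-\epsilon)(A-B). \label{eq:g}
\end{equation}
Since $\kappa B\le X/D^{j+1}+\epsilon D$, the second form gives
\begin{equation}
D^{-j}\bigl[Y_j(v)-Z_j(v)/D\bigr]\le\epsilon D+\E_j[I(A-B)]. \label{eq:excess}
\end{equation}
We bound the last term using two misreports.

\emph{Overstating capacity.} Let $a_j=\E_j[mA]\in[0,R]$. For every quota $X$, we have $\min(X,D^j)\ge\min(X,D^{j+1})/D$. A worker on rung $j$ can therefore deliver, on average, at least $\kappa D^j\min(X/D^{j+1},1)$ units of that quota. By reporting rung $j+1$, he obtains utility at least $\kappa D^ja_{j+1}$. Incentive compatibility and the first form in \eqref{eq:g} give
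\[
\kappa a_j-\epsilon D\E_j[m(A-B)]\ge\kappa a_{j+1}.
\]
Summing over $j$ and using $\kappa\le D$,
\begin{equation}
\sum_{j=0}^{L-1}\E_j[m(A-B)]\le R/\epsilon. \label{eq:telescope}
\end{equation}

\emph{Understating cost.} Inequality \eqref{eq:telescope} says little about contracts with a small margin $m$. To control these, let $\Delta_j=\E_j[I(\tau-m)^+g]$, and note that
\[
(r-v-\tau)^+=m-\tau I+I(\tau-m)^+.
\]
If $v+\tau<\bar b$, a worker with cost $v+\tau$ can report $v$ and work only when $r\ge v+\tau$. Hence
\[
U_j(v+\tau)\ge U_j(v)-\tau Y_j(v)+D^j\Delta_j .
\]
Lemma \ref{lem:envelope} gives $U_j(v)\ge U_j(v+\tau)+\tau Y_j(v+\tau)$. Together,
\begin{equation}
D^j\Delta_j\le\tau\bigl[Y_j(v)-Y_j(v+\tau)\bigr]. \label{eq:Delta}
\end{equation}
Set $Y_j=0$ on $[\bar b,\infty)$. Then \eqref{eq:Delta} also holds for $v+\tau\ge\bar b$, because $(\tau-m)^+\le\tau$. The bracket is non-negative, and its integral over $v>0$ is $\int_0^\tau Y_j\le\tau D^{j+1}$. Averaging over the cost therefore gives
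\begin{equation}
\E_v\Delta_j\le\bar f\tau^2D. \label{eq:Deltamean}
\end{equation}

\emph{Combining the bounds.} Since $\tau I\le m+I(\tau-m)^+$ and $0\le A-B\le g$,
\[
\tau\E_j[I(A-B)]\le\E_j[m(A-B)]+\Delta_j .
\]
Insert this in \eqref{eq:excess} and apply \eqref{eq:ladder}, \eqref{eq:telescope} and \eqref{eq:Deltamean}:
\[
\frac{\E Y-\E Z/D}{\E\ell}\le\epsilon D+\frac{R}{\epsilon\tau L}+\bar f\tau D .
\]
With $\epsilon=\tau=L^{-1/3}$, the right side is below $\eta$ for large $L$.

\section{Proof of Lemma \ref{lem:extension}}\label{app:extension}
Let the reports be $(b_j,F_j)$. For $s\in(0,\bar b)$, define $\xi_i(s)>0$ as the solution $\xi$ of
\begin{equation}
\xi+\sum_{j\ne i}\min\Bigl(h_j,\ \xi\,\frac{\delta(s)^k}{\delta(b_j)^k}\Bigr)=c. \label{eq:xi}
\end{equation}
The left side is continuous and strictly increasing in $\xi$, and non-decreasing in $s$. Thus $\xi_i$ is well defined and non-increasing. It does not depend on the report of Worker $i$.

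We first show that
\begin{equation}
\sum_i\min(h_i,\xi_i(b_i))=\min\Bigl(c,\sum_ih_i\Bigr). \label{eq:sumxi}
\end{equation}
If $\sum_ih_i<c$, then \eqref{eq:xi} gives $\xi_i(b_i)>h_i$ for all $i$. Otherwise take $\mu$ as in \eqref{eq:MLx}. If $\mu\delta(b_i)^{-k}\le h_i$, this number solves \eqref{eq:xi} at $s=b_i$. If it exceeds $h_i$, the left side of \eqref{eq:xi} at $\xi=h_i$ and $s=b_i$ is at most $c$, so $\xi_i(b_i)\ge h_i$. In both cases $\min(h_i,\xi_i(b_i))$ equals the quota \eqref{eq:MLx}. This proves \eqref{eq:sumxi}.

We now drop the index $i$. Offer the worker any quota $x>0$ at the rate $P(x)/x$, where
\[
P(x)=\int_0^{\bar b}\min(x,\xi(s))\,ds .
\]
This rate is continuous, non-increasing in $x$, and at most $\bar b$. For any cost $v$,
\[
P(x)-vx=\int_v^{\bar b}\!\min(x,\xi(s))\,ds-\int_0^v\!(x-\xi(s))^+ds .
\]
For $x\le\xi(v)$ the second integral vanishes, so $P(x)-vx$ is non-negative and non-decreasing there. For $x\ge\xi(v)$ the first integral is constant, so $P(x)-vx$ is non-increasing there.

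With $g(x)=\E\min(x,Q)$, the expected utility from quota $x$ is
\[
\frac{g(x)}x\bigl(P(x)-vx\bigr)^+=g(x)\Bigl(\frac{P(x)}x-v\Bigr)^+ .
\]
The ratio $g(x)/x$ is non-increasing and equals 1 for $x\le\ell$. By the left form, the utility is non-decreasing up to $\min(\ell,\xi(v))$ and non-increasing beyond $\xi(v)$. By the right form, it is non-increasing beyond $h$, where $g$ is constant. It therefore has a global maximizer in
\[
\bigl[\min(\ell,\xi(v)),\ \min(h,\xi(v))\bigr].
\]
The mechanism assigns the least maximizer in this interval for the reported type.

A truthful worker gets his best option from a menu that he cannot influence, so the mechanism is strategyproof. By \eqref{eq:sumxi}, the quotas sum to at most $c$. Each rate is at least the worker's cost, so he delivers at least $\min(\ell,\xi(v))\ge\min(h,\xi(v))/D$. Summing and using \eqref{eq:sumxi} gives the bound on delivery.

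Finally, if $\ell=h$, then $x=\min(h,\xi(v))$ and $P(x)=vx+\int_v^{\bar b}\min(h,\xi(s))\,ds$. These are \eqref{eq:MLx} and \eqref{eq:MLp}.

\section{Proof of Lemma \ref{lem:algorithm}}\label{app:algorithm}
Write $\lambda=\lambda_D$, and consider one iteration with $c_i>0$. The truncated values still satisfy $h\le D\ell$. The function $t(1-t)^\gamma$ is maximized at $t=\lambda$, so \eqref{eq:lambda} gives
\begin{equation}
t(1-t)^\gamma\le1/D\qquad(0\le t\le1). \label{eq:peak}
\end{equation}

\emph{The chosen option is a global maximizer.} Since $G$ is upper semicontinuous, $S_G$ attains a maximum $S^*$ on $[\ell,h]\times[0,1]$, and $S^*\ge S_G(\ell,0)=\ell$. If $x'<\ell$, then $S_G(x',t')\le x'<S^*$. If $x'>h$, then $S_G(x',0)=0$. Hence $S_G(x',0)\le S^*$ for every $x'>0$. For $x'>h$ and any $t'$, \eqref{eq:peak} now gives
\[
S_G(x',t')\le\frac{x'}D\,G\Bigl(\frac{x'}D\Bigr)=S_G\Bigl(\frac{x'}D,0\Bigr)\le S^*.
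\]
Thus $S^*$ is the maximum of $S_G$ on $(0,\infty)\times[0,1]$.

\emph{The first-order condition.} At the chosen $(x,t)$ we have $G(x/D)=1$. Hence $S^*=zB$, where $B=t+(1-t)G(x)$. Since $S^*>0$, we have $t<1$ and $B>0$. Using $1-B=(1-t)(1-G(x))$,
\[
\frac{\partial\ln S_G}{\partial t}=-\frac{\gamma}{1-t}+\frac{1-G(x)}B=\frac1{1-t}\Bigl(\frac1B-\frac1\lambda\Bigr).
\]
This derivative is non-positive, and it is zero if $t>0$. Therefore
\begin{equation}
S^*\ge\lambda z,\quad\text{with equality if }t>0. \label{eq:foc}
\end{equation}

\emph{The probabilities are valid.} Suppose $t>0$. Then $\ell\le S^*=\lambda z<z<x$, so $\pi$ is defined and positive. By \eqref{eq:peak}, $tz\le x/D\le\ell$, so the third probability is non-negative. For the second we need $\pi\ell\le tz$. Since $\ell\le\lambda z$,
\[
\pi\ell=(x-z)\frac{\ell}{x-\ell}\le(x-z)\frac{\lambda z}{x-\lambda z}.
\]
It suffices that $\lambda(x-z)\le t(x-\lambda z)$. On substituting $z=x(1-t)^\gamma$, this becomes
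\[
1-t/\lambda\le(1-t)^{1/\lambda},
\]
which is Bernoulli's inequality.

\emph{Incentives.} Whether or not $t=0$, the expected quota is $z$. If the realized capacity is $q$, the expected delivery is $0$ for $q<\ell$, $tz$ for $\ell\le q<x$, and $z$ for $q\ge x$. Let $G^\circ$ be the true survival function of $\min(Q_i,c_i)$. Since $x/D\le\ell\le x\le c_i$, the expected delivery after any report is
\[
z\bigl[tG^\circ(\ell)+(1-t)G^\circ(x)\bigr]\le S_{G^\circ}(x,t)\le\max S_{G^\circ}.
\]
Both inequalities are equalities for a true report. Utility is $\bar b-v_i>0$ times delivery, and $c_i$ does not depend on the report of Worker $i$. The algorithm is therefore strategyproof.

\emph{Completion.} Given $c_i$, a truthful worker has expected delivery $S^*$ and expected quota $z$. Averaging \eqref{eq:foc} over $c_i$ gives $Y\ge\lambda Z$. Each quota lies between $\min(\ell_i,c_i)$ and $c_i$, so $0\le c_{i+1}\le(c_i-\ell_i)^+$. The bounds on the total quota follow by induction.

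\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Fix $v$ and $j$, and write $u(\epsilon)=u(v,F_{j,\epsilon})$ and $Z(\epsilon)=Z(v,F_{j,\epsilon})$. Suppose that a worker with cost $v$ reports $(v,F_{j,\epsilon})$ and acts optimally in the second stage. Let $u_-(\epsilon)$ and $u_+(\epsilon)$ be his expected utility, divided by $\bar b-v$, when his capacity turns out to be $D^j$ and $D^{j+1}$ respectively.

Admissibility gives $0\le u_\pm\le D^{j+1}$ and $u_+(\epsilon)\le Z(\epsilon)$. We also have $u_-\ge\sigma u_+$. For $\sigma=1/D$, this is because the utility from a pro-rata contract at capacity $q$ is $(r-v)^+\min(x,q)$.

Incentive compatibility gives, for all $\epsilon,\epsilon'\in[0,1]$,
\begin{equation}
u(\epsilon')\ge(1-\epsilon')u_-(\epsilon)+\epsilon'u_+(\epsilon), \label{eq:support}
\end{equation}
with equality at $\epsilon'=\epsilon$. Thus $u$ is convex and Lipschitz, and its derivative is $u'=u_+-u_-$ almost everywhere. It follows that $u+(1-\epsilon)u'=u_+\le Z$, and so
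\begin{align*}
(1-\epsilon)^{\gamma-1}&(u-\lambda Z)\\
&\le(1-\epsilon)^{\gamma-1}\bigl[(1-\lambda)u-\lambda(1-\epsilon)u'\bigr]\\
&=-\lambda\frac{d}{d\epsilon}\bigl[(1-\epsilon)^\gamma u\bigr].
\end{align*}
The integral in \eqref{eq:step} is therefore at most $\lambda[u(0)-(1-\epsilon_0)^\gamma u(\epsilon_0)]$. Taking $\epsilon'=\epsilon_0$ and $\epsilon=1$ in \eqref{eq:support},
\[
u(\epsilon_0)\ge\bigl[(1-\epsilon_0)\sigma+\epsilon_0\bigr]u(1)=\lambda u(1).
\]
Since $\lambda(1-\epsilon_0)^\gamma=1/\Gamma$ and $F_{j,1}=F_{j+1,0}$, the result follows.

\section{Proof of Lemma \ref{lem:admissible}}\label{app:admissible}
Take $\sigma=0$ and $\lambda=\lambda_D$, so that $\epsilon_0=\lambda$ and $\Gamma=D$. Let $W=\int_0^\lambda(1-\epsilon)^{\gamma-1}d\epsilon$. The prior draws three independent variables:
\begin{itemize}
\item the rung $j$, as in \eqref{eq:ladder};
\item $\epsilon\in[0,\lambda]$, with density $(1-\epsilon)^{\gamma-1}/W$;
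\item $s$, uniform on $[1,L+1]$.
\end{itemize}
The type is $(v,F_{j,\epsilon})$, where $v=\bar b(1-e^{-s})$.

Multiply \eqref{eq:step} by $D^{-j}/W$ and sum over $j<L$. The right sides telescope to at most $\lambda u(v,F_{0,0})/W\le\lambda/W$. By \eqref{eq:ladder},
\[
\frac{\E[u-\lambda Z]}{\E\ell}\le\frac{\lambda}{WL}.
\]

It remains to replace $u$ by $Y$. Fix $F=F_{j,\epsilon}$. Since $dv/ds=\bar b-v$, Lemma \ref{lem:envelope} shows that $u$ is absolutely continuous in $s$, with $du/ds=u-Y$ almost everywhere. As $0\le u\le D^{j+1}$, the mean of $Y-u$ over $s$ is at most $D^{j+1}/L$. Applying \eqref{eq:ladder} again and adding,
\[
\frac{\E Y-\lambda\E Z}{\E\ell}\le\frac1L\Bigl(\frac\lambda W+D\Bigr),
\]
which is below $\eta$ for large $L$.

\section{Proof of Theorem \ref{thm:range}}\label{app:range}
Use \eqref{eq:Gamma} with $\sigma=1/D$. Then $\ln(\Gamma/D)=-\KL(\lambda\|1/D)/\lambda$, so $\alpha^*=(\Gamma/D)^L$.

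\subsection*{Necessity}
Fix a worker and the reports of the others. As $v\uparrow\bar b$, the delivery $Y(v,F)$ decreases to a limit $Y_0(F)$, and $U(v,F)\to0$. By Lemma \ref{lem:envelope}, $U(v,F)=\int_v^{\bar b}Y(s,F)\,ds$. Hence $u(v,F)$ also tends to $Y_0(F)$.

For $0\le j<L$, the proof of Lemma \ref{lem:step} uses only laws supported in $[1,D^L]$. Since $\lambda Z\le Y$, inequality \eqref{eq:step} remains true with $u-Y$ in place of $u-\lambda Z$. Its left side then tends to zero as $v\uparrow\bar b$, by bounded convergence. We obtain $Y_0(F_{j+1,0})\le\Gamma Y_0(F_{j,0})$. Consequently,
\[
\alpha D^L\le Y_0(F_{L,0})\le\Gamma^LY_0(F_{0,0})\le\Gamma^L .
\]

\subsection*{Sufficiency}
Since $c\ge nD^L$, we can serve each worker separately. We construct a menu of lotteries over quotas, all at the rate $\bar b$.

Let $\mathsf e_s$ denote the unit mass at $s$. For $s\in[1,D^L]$ and $t\in[0,1]$, define a linear map on finite measures on $[1,D^L]$ by
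\[
T_{s,t}\nu=(1-t)^\gamma\Bigl[(1-t)\nu+t\Bigl(\int\frac{\min(x,Ds)}s\,d\nu(x)\Bigr)\mathsf e_s\Bigr].
\]
Let $\mathcal V$ be the weak closure of the set of measures obtained from $\alpha^*\mathsf e_{D^L}$ by applying finitely many such maps (possibly none). We show below that all of these measures have mass at most 1. Then $\mathcal V$ is compact. Each $T_{s,t}$ is weakly continuous, and so maps $\mathcal V$ into itself. We regard $\nu\in\mathcal V$ as a lottery that gives quota 0 with the remaining probability.

\emph{The mechanism.} Given a reported law, let $g(x)=\E\min(x,Q)$, and choose $\nu\in\mathcal V$ to maximize $\int g\,d\nu$. Draw $X$ from $\nu$ and assign the quota $\min(X,D\ell)$. A true report yields $Y=\int g\,d\nu$, because $Q\le D\ell$. A false report yields a truncation of some member of $\mathcal V$, which is no better. The mechanism is thus strategyproof.

Comparison with $\alpha^*\mathsf e_{D^L}$ gives $Y\ge\alpha^*\E Q\ge\alpha^*\ell$. Next, $Z=\int\min(x,D\ell)\,d\nu$ and $g(\ell)=\ell$, so comparison with $T_{\ell,t}\nu$ gives
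\[
(1-t)^\gamma\bigl[(1-t)Y+tZ\bigr]\le Y\qquad(0\le t\le1).
\]
Equality holds at $t=0$. The derivative there is $Z-Y/\lambda$, and hence $Y\ge\lambda Z$.

\emph{The mass bound.} Apply $T_{s_1,t_1},\dots,T_{s_N,t_N}$ in this order to $\alpha^*\mathsf e_{D^L}$. Select each index $a$ independently with probability $t_a$. Let $y_1,\dots,y_M$ be the values $\log_Ds_a$ of the selected indices, in the same order, and put $y_0=L$. Expanding the composition shows that the resulting mass is
\begin{equation}
\alpha^*\prod_{a=1}^N(1-t_a)^\gamma\ \E\prod_{m=1}^MD^{\min(y_{m-1}-y_m,\,1)}. \label{eq:mass}
\end{equation}

Let $C=[0,L)\cap\bigcup_{m=1}^M[y_m,y_m+1)$, and let $|C|$ be its length. Consider $\zeta\in[0,L)\setminus C$ with $\zeta\ge y_M$. The first $m$ with $y_m\le\zeta$ satisfies $m\ge1$ and $\zeta\in[y_m+1,y_{m-1})$. Therefore
\[
L-|C|\le y_M+\sum_{m=1}^M(y_{m-1}-y_m-1)^+ .
\]
Since $\min(d,1)=d-(d-1)^+$, this rearranges to
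\[
\sum_{m=1}^M\min(y_{m-1}-y_m,1)\le|C| .
\]
So the random product in \eqref{eq:mass} is at most $D^{|C|}$.

For $\zeta\in[0,1)$, let $J(\zeta)$ count the $j\in\{0,\dots,L-1\}$ with $\zeta+j\in C$. Then $|C|=\int_0^1J(\zeta)\,d\zeta$, and Jensen's inequality gives
\begin{equation}
D^{|C|}\le\int_0^1D^{J(\zeta)}d\zeta. \label{eq:jensen}
\end{equation}
Fix $\zeta$. The point $\zeta+j$ lies in $C$ exactly when some selected value lies in $(\zeta+j-1,\zeta+j]$. These $L$ intervals are disjoint, so the $L$ events are independent. The $j$th event fails with probability $\pi_j$, the product of $1-t_a$ over the indices $a$ for which $\log_Ds_a$ lies in its interval. As $\prod_a(1-t_a)\le\prod_j\pi_j$,
\begin{equation}
\prod_{a=1}^N(1-t_a)^\gamma\,\E D^{J(\zeta)}\le\prod_{j=0}^{L-1}\pi_j^\gamma\bigl[D-(D-1)\pi_j\bigr]. \label{eq:windows}
\end{equation}
On $[0,1]$, the function $\pi^\gamma[D-(D-1)\pi]$ is maximized at $\pi=(1-\lambda)/(1-1/D)$, where it equals $D/\Gamma$. By \eqref{eq:jensen} and \eqref{eq:windows}, the mass \eqref{eq:mass} is at most $\alpha^*(D/\Gamma)^L=1$.

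\begin{thebibliography}{99}
\bibitem{MakLam} T. S. H. Mak and A. Y. S. Lam, ``Two-stage auction mechanism for long-term participation in crowdsourcing,'' arXiv:2202.10064, 2022.
\bibitem{IK} G. Iyengar and A. Kumar, ``Optimal procurement mechanisms for divisible goods with capacitated suppliers,'' \emph{Review of Economic Design}, vol. 12, 2008.
\bibitem{Bhat} S. Bhat, S. Jain, S. Gujar, and Y. Narahari, ``An optimal bidimensional multi-armed bandit auction for multi-unit procurement,'' arXiv:1502.06934, 2015.
\bibitem{Myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol. 6, 1981.
\bibitem{DHP} N. R. Devanur, N. Haghpanah, and C.-A. Psomas, ``Optimal multi-unit mechanisms with private demands,'' arXiv:1704.05027, 2017.
\bibitem{Porter} R. Porter, A. Ronen, Y. Shoham, and M. Tennenholtz, ``Fault tolerant mechanism design,'' \emph{Artificial Intelligence}, vol. 172, 2008.
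\bibitem{Wu} F. Wu et al., ``Truth-telling reservations,'' arXiv:cs/0508028, 2005.
\bibitem{Ma} H. Ma, R. Meir, D. C. Parkes, and J. Zou, ``Contingent payment mechanisms for resource utilization,'' arXiv:1607.06511, 2018 version.
\bibitem{DK} K. Donahue and J. Kleinberg, ``Fairness and utilization in allocating resources with uncertain demand,'' arXiv:1906.09050, 2019.
\bibitem{CL} G. P. Cachon and M. A. Lariviere, ``Capacity choice and allocation: Strategic behavior and supply chain performance,'' \emph{Management Science}, vol. 45, 1999.
\bibitem{BGH} R. Burguet, J.-J. Ganuza, and E. Hauk, ``Limited liability and mechanism design in procurement,'' \emph{Games and Economic Behavior}, vol. 76, 2012.
\bibitem{CM} O. Chillemi and C. Mezzetti, ``Procurement under default risk: Auctions or lotteries?'' working paper, 2009.
\bibitem{Savage} L. J. Savage, ``Elicitation of personal probabilities and expectations,'' \emph{Journal of the American Statistical Association}, vol. 66, 1971.
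\bibitem{CGG} R. Cole, V. Gkatzelis, and G. Goel, ``Mechanism design for fair division: Allocating divisible items without payments,'' in \emph{Proc. ACM Conference on Electronic Commerce}, 2013.
\end{thebibliography}

\end{document}
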